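# Undecidability of the Bivariate FCLT for the Sample Quantile and Measures of Dispersion for Exponential Augmented GARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bräutigam and Kratz proved a joint functional central limit theorem (FCLT) for the sample quantile and the $r$-th absolute centred sample moment of augmented GARCH($p,q$) processes. For exponential models, they assume that the non-negative coefficients of the lagged log-volatilities sum to less than 1. We show that once the sum may equal 1, no algorithm can tell whether the FCLT holds.

Our models have Gaussian innovations, a constant intercept and step-function coefficients, and are specified by finitely many rational numbers. They are geometrically $\varphi$-mixing and satisfy all other hypotheses of the theorem. For each $r\ge1$, and already in order $(1,42)$, the validity of the FCLT is $\Sigma^0_2$-complete, hence harder than the halting problem. For one such model the FCLT holds, but the dispersion estimator has a non-computable asymptotic variance and no computable rate of normal approximation. Both results rest on an exact moment criterion for these models, expressed through an optimally controlled renewal sequence.

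*2020 AMS classification*: 60F17; 60G10; 62M10; 03D35; 60H25

## 1 Introduction and Notation

The augmented GARCH($p,q$) processes of Duan [10] gather many descendants of the ARCH and GARCH models in a single recursion. Their stationarity, moments and (functional) central limit theorems were studied in [2], [15] and [18], among others. Building on [18], Bräutigam and Kratz [7] obtained a joint FCLT for the sample quantile and the $r$-th absolute centred sample moment. It covers the sample mean absolute deviation ($r=1$) and the sample variance ($r=2$). They also turned its hypotheses into explicit inequalities on the parameters of the usual models.

These inequalities are sufficient, and one would like a version that is also necessary. In the exponential group, where the recursion acts on $\log\sigma_t^2$, the main hypothesis is that the random coefficients $c_j\ge0$ satisfy $\sum_jc_j<1$. With a positive constant intercept, a sum that can exceed 1 destroys all moments (Remark 2). The room for improvement is therefore the case $\sum_jc_j\le1$.

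In first order this case is well understood. The log-volatility is a scalar perpetuity, and Alsmeyer, Iksanov and Rösler [1, Theorem 1.7] decide its exponential moments by an explicit inequality, under mild non-degeneracy conditions (see also [12], [9]). In higher order there are conditions for power moments of the recursion [19], and Berry–Esseen bounds for logarithmic models under strict contraction [16].

We show that in higher order there is no effective criterion. From any Turing machine we build a process of order $(1,42)$ for which the FCLT holds if and only if $\sum_s2^{-\chi_s}<\infty$, where $\chi_s$ is the position of the machine's head after $s$ steps. The process meets every hypothesis of [7], except that $\sum_jc_j<1$ becomes $\sum_jc_j\le1$. The same construction gives a process whose FCLT has a non-computable covariance matrix and no computable rate.

Undecidability is known for the boundedness of matrix products [6] and for the stability of constrained random walks [11]. In our models, by contrast, the coefficient matrices are substochastic, and stationarity and geometric mixing always hold. Non-computable rates are known in the ergodic theorem [23], [3], for systems whose law or dynamics is itself defined by a program. Our processes belong to a standard time series family and have finitely many parameters.

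Several ingredients are borrowed. The coding of machine configurations by digit expansions is classical, see [17]. Value iteration was used to simulate finite programs in [4], and decision problems for it are studied in [22]. We also use the quadratic scoring rule of Brier [8] and the non-computable series of Specker [21].

Section 2 states the results, Section 3 works out examples, and Section 4 contains the proofs.

**Notation**

We keep the notation of [7]. For a stationary process $X$, we write $F_X$, $f_X$ and $q_X(p)$ for the marginal distribution function, density and quantile of a fixed order $p\in(0,1)$, and $m(X,r)=\mathbb E|X_0-\mathbb EX_0|^r$. For an integer $r\ge1$, set

$$q_n(p)=X_{(\lceil np\rceil)},\qquad \hat m(X,n,r)=\frac1n\sum_{t=1}^n|X_t-\bar X_n|^r,\qquad T_{n,r}(X)=\begin{pmatrix}q_n(p)-q_X(p)\\ \hat m(X,n,r)-m(X,r)\end{pmatrix},$$

with $T_{0,r}=0$. The standard normal distribution function is $\Phi$. The letter $C$ denotes positive constants, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

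A real number is *lower* (*upper*) *semicomputable* if it is the supremum (infimum) of a computable sequence of rationals, and *computable* if it is both. A property is $\Sigma_2^0$ if it has the form $\exists i\,\forall j$ followed by a decidable statement. It is $\Sigma^0_2$-*complete* if, in addition, every $\Sigma_2^0$ property reduces to it by a computable map.

## 2 The Bivariate FCLT on the Boundary

An exponential augmented GARCH($p,q$) process satisfies

$$X_t=\sigma_t\epsilon_t,\qquad \log\sigma_t^2=\sum_{i=1}^pg_i(\epsilon_{t-i})+\sum_{j=1}^qc_j(\epsilon_{t-j})\log\sigma_{t-j}^2,$$

where the $\epsilon_t$ are iid with mean 0 and variance 1. Theorem 3 of [7] assumes $\mathbb E|\epsilon_0|^{2r}<\infty$, local smoothness of $F_X$, $f_X(q_X(p))>0$, and

$$(A)\quad g_i\ge0,\ c_j\ge0,\qquad\qquad (L_r)\quad \mathbb E\exp\Big(4r\sum_i|g_i(\epsilon_0)|^2\Big)<\infty,\quad\sum_j|c_j(\epsilon_0)|<1 .$$

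We work in the following class, of order $(1,q)$. After a negative shock the log-volatility is passed on in full to the next $q$ dates. After a positive shock it is not passed on.

**Definition 1 (dice models).** A *die* of order $q$ is a probability vector $(c_1,\dots,c_q)$ with $c_1>0$. Take $\omega>0$, finitely many dice $c^a$ of order $q$, and probabilities $\pi_a>0$ with sum 1. Cut $(-\infty,0]$ into consecutive intervals $I_a$ of standard normal measure $\pi_a/2$. Put $c(x)=c^a$ for $x\in I_a$, and $c(x)=0$ for $x>0$. The *dice model* is

$$X_t=\sigma_t\epsilon_t,\qquad \log\sigma_t^2=\omega+\sum_{j=1}^qc_j(\epsilon_{t-j})\log\sigma_{t-j}^2,\qquad \epsilon_t\ \text{iid }\mathcal N(0,1).\tag{1}$$

It is *rational* if $\omega/\log2$ and all $c_j^a$ and $\pi_a$ are rational.

**Remark 2.** By Lemma 8 below, a dice model is stationary and geometrically $\varphi$-mixing, with a smooth positive density. It thus meets all hypotheses of [7], except that $\sum_jc_j(\epsilon_0)\le1$ is not strict.

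This bound cannot be relaxed further. Suppose that in (1) the $c_j\ge0$ are arbitrary functions whose sum exceeds 1 with positive probability. Then some vector $c^*\ge0$ with sum $S>1$ has $\pi^*=\mathbb P(c(\epsilon_0)\ge c^*)>0$. Iterating (1), any solution with $\log\sigma_t^2\ge0$ has $\log\sigma_0^2\ge\omega S^{n}$ with probability at least $(\pi^*)^{nq}$. Hence $X_0$ has no moment of positive order.

In a dice model $X_0$ is symmetric, so the covariance matrix of [7] reduces to

$$\Gamma^{(r)}=\sum_{i\in\mathbb Z}\operatorname{Cov}(\xi_0,\xi_i),\qquad \xi_t=\Big(\frac{p-\mathbf 1_{(X_t\le q_X(p))}}{f_X(q_X(p))},\ |X_t|^r-m(X,r)\Big)^T.\tag{2}$$

The conclusion of [7, Theorem 3] is then the following property.

$(F_r)$ *The series (2) has finite terms and converges absolutely, and $\sqrt n\,t\,T_{\lfloor nt\rfloor,r}(X)$ converges in distribution in $D_2[0,1]$ to a Brownian motion with covariance matrix $\Gamma^{(r)}$.*

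Our criterion for $(F_r)$ involves two sequences. Let $u_0=h_0=1$ and $u_n=h_n=0$ for $n<0$. For $n\ge1$, with $a_1,a_2,\dots$ iid of law $\pi$, put

$$u_n=\max_a\sum_{j=1}^qc_j^a\,u_{n-j},\qquad h_n=\sum_{j=1}^qc_j^{a_n}h_{n-j}.\tag{3}$$

Think of a token that starts $n$ squares before a target and advances by throws of a die. Then $u_n$ is the best chance of landing exactly on the target when the die may be chosen at each move. Likewise, $h_n$ is that chance when each square has been assigned a random die. By Lemma 9, the limits

$$\theta=\lim u_n,\qquad H=\lim h_n$$

exist, and $0<H\le\theta$.

**Theorem 3 (criterion).** *Consider a dice model and an integer $r\ge1$, and put $\alpha=2\log2/(\omega\theta)$.*

*(i) $\mathbb E|X_0|^s$ is finite for $0<s<\alpha$ and infinite for $s>\alpha$. It is finite for $s=\alpha$ if and only if $\mathbb E[(\theta-H)^{-1}]<\infty$.*

*(ii) $(F_r)$ holds if and only if $\mathbb E|X_0|^{2r}<\infty$.*

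*(iii) If $\alpha=2r$ and $(F_r)$ fails, then $\sqrt n\,|\hat m(X,n,r)-m(X,r)|\to\infty$ in probability.*

We come to the main result. A *Turing machine* has here one tape with cells $0,1,2,\dots$. It starts on cell 0 of a blank tape and has no halting state. An attempt to leave the tape keeps the head in place. We denote by $\chi_s$ the position of the head after $s$ steps.

**Theorem 4 (simulation).** *Fix an integer $r\ge1$. There is an algorithm that turns any Turing machine into a rational dice model with $q=42$ and $\alpha=2r$, such that*

$$(F_r)\ \text{holds}\iff\sum_{s\ge0}2^{-\chi_s}<\infty .$$

**Corollary 5.** *For each $r\ge1$, property $(F_r)$ is $\Sigma_2^0$-complete among rational dice models with $q=42$. In particular, it is undecidable even with an oracle for the halting problem. Neither the models that satisfy it nor those that violate it can be enumerated by an algorithm.*

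So every effective list of checkable sufficient conditions misses a model for which the FCLT holds. By Theorem 3(iii), it is just as hard to decide whether $\sqrt n(\hat m(X,n,r)-m(X,r))$ is asymptotically normal, or merely tight.

The next result shows that the FCLT can hold without being quantifiable.

**Theorem 6 (no computable variance or rate).** *For each $r\ge1$ there is a rational dice model with $q=42$ that satisfies $(F_r)$ and has the following properties.*

*(i) $\Gamma^{(r)}_{22}$ is not a computable number.*

*(ii) For every computable sequence of positive rationals $\delta_n\to0$,*

$$\limsup_{n\to\infty}\ \frac1{\delta_n}\,\sup_x\Big|\mathbb P\big(\sqrt n(\hat m(X,n,r)-m(X,r))\le x\big)-\Phi\Big(x\big/\sqrt{\Gamma_{22}^{(r)}}\Big)\Big|=\infty .$$

**Remark 7.** The obstruction lies exactly at $\alpha=2r$. By Lemma 9, the number $\theta$ of a rational model can be computed to any precision, so Theorem 3 decides $(F_r)$ whenever $\alpha\ne2r$. The number of dice in Theorem 4 depends on the machine, and the order 42 has not been optimised. We make no claim about polynomial models, or about models with constant $c_j$ such as EGARCH.

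**Idea of the proof -** A large volatility needs a long run of negative shocks. A run of length $n$ has probability $2^{-n}$ and gives $\log\sigma_0^2\approx\omega nH$. So the tail is governed by the largest value $\theta$ of $H$, and the critical moment by the chance that the random dice follow the optimal ones for a long time.

We design dice whose optimal sequence spells out the run of a machine. A quadratic score makes the correct step the only optimal one. The scores telescope, so that $\theta$ is a rational number which can be found without running the machine. This lets us tune $\omega$ to the critical value. The probabilities $\pi_a$ are then chosen so that $\mathbb E[(\theta-H)^{-1}]$ is comparable to $\sum_s2^{-\chi_s}$.

## 3 Examples

By Theorem 3, $(F_r)$ holds when $r\omega\theta<\log2$ and fails when $r\omega\theta>\log2$. The number $\theta$ does not depend on the probabilities $\pi_a$, which matter only in the case of equality. Table 1 shows how the condition in that case changes with the model.

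*Table 1: The constant $\theta$ and the validity of the FCLT at the critical value.*

| Dice | $\theta$ | $(F_r)$ when $r\omega\theta=\log 2$ |
|---|---|---|
| one die $c$, any $q$ | $1/\sum_jjc_j$ | never |
| $q=2$, dice $(1-b_i,b_i)$ with $0<b_1<b_2<1$ | $(1-b_1)/(1-b_1b_2)$ | iff $\pi_1\pi_2<b_1b_2$ |
| $q=42$, dice of Theorem 4 | rational | iff $\sum_s2^{-\chi_s}<\infty$ |

The first row follows from the renewal theorem and $H=\theta$.

In the second row, $h_n-h_{n-1}=-b_{a_n}(h_{n-1}-h_{n-2})$. The optimal dice therefore alternate as $1,2,1,2,\dots$, which gives $\theta$. If the random dice first deviate from this pattern at time $\nu$, then $\theta-H\asymp(b_1b_2)^{\nu/2}$. Here the upper bound follows by summing increments, and the lower bound from Lemma 9(a) applied to $u-h$. Since $\mathbb P(\nu>2k)=(\pi_1\pi_2)^k$, the stated condition follows.

For instance, take $b_1=1/3$, $b_2=1/2$ and $\omega=\frac58\log2$. The sample variance is asymptotically normal at rate $\sqrt n$ if $\pi_1=1/5$. It is not even $\sqrt n$-consistent if $\pi_1=1/2$.

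## 4 Proofs

We begin with four auxiliary results on general dice models. Write $L_t=\log\sigma_t^2$, $\mathcal F_t=\sigma(\epsilon_s,s\le t)$, and

$$\varphi_n=(1-2^{-q})^{\lfloor(n-1)/q\rfloor},\qquad \gamma=\tfrac12\min_a(c_1^a)^q .$$

**Lemma 8.** *Equation (1) has a unique solution. It is stationary and ergodic, and*

$$L_0=\omega\sum_{n\ge0}y_n,\qquad y_n=\sum_jc_j(\epsilon_{-n})y_{n-j}\quad(n\ge1),\tag{4}$$

*with $y_0=1$ and $y_n=0$ for $n<0$. The function $F_X$ is smooth and $f_X>0$. For $n\ge1$ and $B\in\sigma(X_t,t\ge n)$, we have $|\mathbb P(B\mid\mathcal F_0)-\mathbb P(B)|\le\varphi_n$.*

**Proof.** Call $t$ a *renewal time* if $\epsilon_{t-1},\dots,\epsilon_{t-q}>0$. From such a time on, the recursion involves no $L_s$ with $s<t$, so $(L_s,X_s)_{s\ge t}$ is a fixed function of $(\epsilon_s)_{s\ge t}$. Renewal times are a.s. unbounded below. This gives existence, uniqueness, stationarity and ergodicity.

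Iterating (1), $L_0/\omega$ is the sum of $\prod_ic_{n_i-n_{i-1}}(\epsilon_{-n_i})$ over all chains $0=n_0<\dots<n_k$. Grouping the chains by their last element gives (4). Since $\sigma_0\ge1$, the function $F_X(x)=\mathbb E\,\Phi(x/\sigma_0)$ is smooth with positive derivative.

The event that $\epsilon_1,\dots,\epsilon_{n-1}$ contain $q$ consecutive positive values has probability at least $1-\varphi_n$. Both this event and its intersection with $B$ are independent of $\mathcal F_0$, which gives the last claim. $\square$

By Ibragimov's inequality [5, §20, Lemma 1], it follows that

$$|\operatorname{Cov}(Y,Y')|\le2\varphi_n^{1/2}\|Y\|_2\|Y'\|_2\tag{5}$$

whenever $Y$ is $\mathcal F_0$-measurable and $Y'$ is $\sigma(X_t,t\ge n)$-measurable.

**Lemma 9.** *(a) Let $\Delta_m\ge0$ for $m>n-q$, with $\Delta_n\ge\delta\ge0$. Suppose that for each $m>n$, either $\Delta_m\ge\delta$, or $\Delta_m\ge\sum_jc^a_j\Delta_{m-j}$ for some $a$. Then $\Delta_m\ge\gamma\delta$ for all $m\ge n$.*

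*(b) Let $(x_n)$ be $(u_n)$ or a realisation of $(h_n)$. Then $x_n$ has a limit $x_\infty$, and for $n\ge0$,*

$$\gamma\le x_n\le1,\qquad|x_n-x_\infty|\le(1-\gamma)^{\lfloor n/q\rfloor}.$$

*In particular, $\sum_{n\ge0}|x_n-x_\infty|\le q/\gamma$.*

**Proof.** (a) By induction, $\Delta_{n+i}\ge(\min_ac_1^a)^i\delta\ge\gamma\delta$ for $0\le i<q$. Averaging preserves this bound afterwards.

(b) The bound $x_n\le1$ is clear, and $x_n\ge\gamma$ is (a) at $n=0$. For $n\ge0$, let $\underline x$ and $\bar x$ be the minimum and maximum of $x_{n-q+1},\dots,x_n$. All later terms lie between them. Applying (a) to $x-\underline x$ and to $\bar x-x$ gives

$$\underline x+\gamma(x_n-\underline x)\le x_m\le\bar x-\gamma(\bar x-x_n),\qquad m\ge n.$$

So the oscillation shrinks by a factor $1-\gamma$ every $q$ steps. $\square$

From now on, we realise the labels in (3) by $-|\epsilon_{-n}|\in I_{a_n}$. They are independent of the signs of the innovations. Let $\tau$ be the first $n\ge1$ with $\epsilon_{-n}>0$. Then $\mathbb P(\tau=n)=2^{-n}$, and $\tau$ is independent of $(a_n)$.

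**Proposition 10.** *There is a random variable $R\ge0$, independent of $(\tau,H)$ and with $\mathbb E\,2^{R/\theta}<\infty$, such that*

$$\tau H-q/\gamma\le L_0/\omega\le\tau H+2q/\gamma+R .\tag{6}$$

**Proof.** For $n<\tau$ we have $y_n=h_n$, so $|\sum_{0\le n<\tau}y_n-\tau H|\le q/\gamma$. This proves the lower bound. We estimate the remaining terms of (4) in two ways.

First, $0\le y_m\le u_m$ by induction. If $m\ge1$ and $\epsilon_{-m}>0$, then $u_m-y_m=u_m\ge\gamma$. For the other $m\ge1$, we have $u_m-y_m\ge\sum_jc_j^{a_m}(u_{m-j}-y_{m-j})$. Lemma 9(a) gives

$$y_m\le u_m-\gamma^2,\qquad m\ge\tau .$$

Second, as in the proofs of [1], we cut time at the contractions. Let $\tau_0=\tau$, and let $\tau_{i+1}$ be the first $n\ge\tau_i+q$ with $\epsilon_{-n}>0$. If $y_m\le b$ for all $m\ge\tau_i-q$, then Lemma 9(a), applied to $b-y$ with $\delta=b$, gives $y_m\le(1-\gamma)b$ for $m\ge\tau_i$. By induction, $y_m\le(1-\gamma)^i$ for $m\ge\tau_i$.

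Together with Lemma 9(b), the two estimates give $\sum_{m\ge\tau}y_m\le q/\gamma+R$, where

$$R=\sum_{i\ge0}\min\{\theta-\gamma^2,(1-\gamma)^i\}\,(\tau_{i+1}-\tau_i).$$

The gaps $\tau_{i+1}-\tau_i$ are iid copies of $\tau+q-1$, independent of $(\tau,H)$. Since $0<\theta-\gamma^2<\theta$, the number $G=\mathbb E\,2^{(\theta-\gamma^2)(\tau_1-\tau_0)/\theta}$ is finite. By Jensen's inequality,

$$\mathbb E\,2^{R/\theta}\le\prod_{i\ge0}G^{\min\{1,\,(1-\gamma)^i/(\theta-\gamma^2)\}}<\infty.\qquad\square$$

**Lemma 11.** *If $\mathbb E|X_0|^s<\infty$ for all $0<s<2r$, then $nT_{n,r}(X)=\sum_{t=1}^n\xi_t+o(\sqrt n)$ a.s.*

**Proof.** For the quantile we use [24, Theorem 1]. For a stationary sequence with strong mixing coefficients $O(n^{-4})$, whose distribution function is twice differentiable at the quantile with positive derivative, it shows that the Bahadur remainder is a.s. $o(n^{-5/8})$. Lemma 8 provides these hypotheses.

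For the second coordinate, $X_t$ and $X_t'=\operatorname{sgn}(X_t)|X_t|^{r-1}$ are stationary martingale differences with a finite moment of order $7/4$. As $\sum_t t^{-(2/3)(7/4)}<\infty$, their partial sums are a.s. $o(n^{2/3})$ by Chow's strong law [14, Theorem 2.18]. In particular, $\bar X_n=o(n^{-1/3})$.

Put $\rho(x,y)=|x-y|^r-|x|^r+ry\operatorname{sgn}(x)|x|^{r-1}$. Then

$$n\,\hat m(X,n,r)-\sum_{t=1}^n|X_t|^r=-r\bar X_n\sum_{t=1}^nX_t'+\sum_{t=1}^n\rho(X_t,\bar X_n).$$

The first term on the right is $o(n^{1/3})$. For $r\ge2$, so is the second, by the bound $|\rho(x,y)|\le Cy^2(|x|+|y|)^{r-2}$ and the ergodic theorem. For $r=1$, we have $|\rho(x,y)|\le2|y|\mathbf 1_{(|x|\le|y|)}$ and $|X_t|\ge|\epsilon_t|$. The second term is then eventually at most $2n^{-1/3}\#\{t\le n:|\epsilon_t|\le t^{-1/3}\}$, which is a.s. $O(n^{1/3})$. $\square$

**Proof of Theorem 3.**

*Step 1: Moments.* We have $\mathbb E|X_0|^{2s}=\mathbb Ee^{sL_0}\,\mathbb E|\epsilon_0|^{2s}$. By (6), $\mathbb Ee^{sL_0}$ is bounded below by a constant multiple of

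$$\mathbb Ee^{s\omega\tau H}=\mathbb E\sum_{n\ge1}\big(e^{s\omega H}/2\big)^n .$$

It is also bounded above by a constant multiple when $s\omega\theta\le\log2$.

With positive probability the first $n$ dice attain the maxima in (3), and then $\theta-H\le2(1-\gamma)^{\lfloor n/q\rfloor}$. So $\theta$ is the essential supremum of $H$. The expectation is therefore finite if $s\omega\theta<\log2$ and infinite if $s\omega\theta>\log2$. In the case of equality, the inner sum is $(2^{(\theta-H)/\theta}-1)^{-1}\asymp(\theta-H)^{-1}$. This proves (i).

*Step 2: The FCLT.* If $(F_r)$ holds, then $\operatorname{Var}|X_0|^r<\infty$ by definition. Conversely, let $\mathbb E|X_0|^{2r}<\infty$. By (5), the series (2) converges absolutely, and $Y_t=\sum_{n\ge1}\mathbb E[\xi_{t+n}\mid\mathcal F_t]$ converges in $L_2$.

Following Gordin [13], $\xi_t+Y_t-Y_{t-1}$ is a stationary ergodic square-integrable martingale difference sequence, and $\max_{0\le t\le n}|Y_t|=o(\sqrt n)$ a.s. The martingale FCLT thus gives the FCLT for the partial sums of $\xi_t$, with covariance matrix $\lim n^{-1}\operatorname{Var}(\sum_{t=1}^n\xi_t)=\Gamma^{(r)}$.

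By Lemma 11, the same limit holds for $n^{-1/2}\lfloor nt\rfloor T_{\lfloor nt\rfloor,r}$. We may replace the factor $\lfloor nt\rfloor$ by $nt$, because $\sup_k|T_{k,r}|<\infty$ a.s. This proves (ii).

*Step 3: Failure at the critical value.* Let $\alpha=2r$ and $\mathbb E|X_0|^{2r}=\infty$. The positive renewal times $S_0<S_1<\cdots$ cut $X$ into iid blocks, whose lengths have exponential tails and some mean $\mu$. Let $\zeta_j$ be the sum of $|X_t|^r-m(X,r)$ over $S_{j-1}\le t<S_j$.

If $\zeta_1$ had finite variance, the block sums of $|X_t|^{2r}$ would be integrable. The averages of $|X_t|^{2r}$ would then stay bounded, contradicting the ergodic theorem. So $\zeta_1$ has infinite variance.

By Fatou's lemma, its characteristic function $\phi$ satisfies $(1-|\phi(x)|^2)/x^2\to\infty$ as $x\to0$. Hence $|\phi(x/\sqrt k)|^k\to0$ for $x\neq0$. Esseen's inequality $\mathbb P(|Y|\le b)\le Cb\int_{|x|\le1/b}|\mathbb Ee^{ixY}|\,dx$ now shows that $k^{-1/2}|\sum_{j\le k}\zeta_j|\to\infty$ in probability.

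For $k=\lfloor n/\mu\rfloor$ we have $S_k=n+O_P(\sqrt n)$. For fixed $b$, the sum of $|X_t|^r+m(X,r)$ over $|t-n|\le b\sqrt n$ has expectation $O(\sqrt n)$. Therefore

$$\sum_{t=1}^n\big(|X_t|^r-m(X,r)\big)=\sum_{j=1}^k\zeta_j+O_P(\sqrt n),$$

and Lemma 11 gives (iii). $\square$

For the main theorem, we first replace the Turing machine by a simpler device. A *queue automaton* has letters $1,\dots,N$, finitely many states $1,2,\dots$, an initial state and a non-empty initial word. In state $\varsigma$ with first letter $b$, its *digit* is $d=N\varsigma+b\ge2$. In one step it deletes the first letter, appends a non-empty word and changes state, all as a function of $d$.

Each digit has a *weight* $\kappa_d\in\{\frac12,1,2,4\}$. If $d_0,d_1,\dots$ are the digits of the run, we put $\Pi_k=\prod_{i<k}\kappa_{d_i}$.

**Lemma 12.** *From a Turing machine one can construct a queue automaton such that, for some $0=k_0<k_1<\cdots$,*

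$$\Pi_{k_s}=2^{-\chi_s},\qquad\sum_{k_s\le k<k_{s+1}}\Pi_k\le3\cdot2^{-\chi_s}.$$

**Proof.** At step $k_s$, the word consists of $s$ padding letters, the contents of cells $0,\dots,s+1$, and an end marker. The state of the machine is attached to the scanned cell. The automaton goes through this word twice.

In the first pass, it appends each deleted letter unchanged, and every digit has weight $1/2$.

In the second pass, it appends a padding letter at the first step. At each later step, it appends the updated version of the letter deleted one step earlier. Both neighbours of that letter have been seen by then, so finitely many states suffice. On deleting the end marker, it also appends a blank cell and a new marker. This produces the word for $s+1$.

The digits of the second pass have weight 2, except that the last has weight $2\cdot2^{-(\chi_{s+1}-\chi_s)}$; the move of the head is stored in the state. The two passes have equal length, so $\Pi_k$ falls geometrically from $2^{-\chi_s}$ and then rises geometrically to $2^{-\chi_{s+1}}$. Both claims follow. $\square$

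**Proof of Theorem 4.** Take the automaton of Lemma 12. Let $M$ be a large 28th power of an integer, and put $\eta=M^{-1/4}$. In Steps 1 to 3, the constants depend explicitly on the numbers of letters and states, and not on $k$, $n$ or $M$. A sufficiently large $M$ can therefore be computed.

*Step 1: Coding of the run and quadratic score.* If after $k$ steps the state is $\varsigma$ and the word is $b_0\dots b_l$, put

$$x_k=N\varsigma+\sum_{i=0}^lb_iM^{-i},\qquad z_k=M^{-l}.$$

Then $x_k=d_k+O(1/M)$ and $0<z_k\le1$. If the digit $d$ leads to the state $\varsigma'$ and appends $b_0'\dots b'_{l'}$, put

$$e_d(z)=d-\frac1M\Big(N\varsigma'+z\sum_{i=0}^{l'}b_i'M^{-i}\Big),\qquad\mu_d=M^{-l'} .$$

One step of the automaton then reads

$$x_{k+1}=M\big(x_k-e_{d_k}(z_k)\big),\qquad z_{k+1}=\mu_{d_k}z_k.$$

Let $v(x,z)=(1,x,z,xz,z^2)^T$ and $v_k=v(x_k,z_k)$. As $e_d$ is affine, there are a rational $5\times5$ matrix $R_d$ with entries $O(M)$, and a rational row vector $P_d$ with entries $O(1)$, such that

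$$R_d\,v(x,z)=v\big(M(x-e_d(z)),\,\mu_dz\big),\qquad P_d\,v(x,z)=x^2-(x-e_d(z))^2 .$$

The term $x^2$ cancels in the score $P_dv$, so it is not needed as a coordinate of $v$.

Define a $6\times5$ matrix $B_d$, with entries $O(1)$, by

$$(B_dv)_i=P_dv+M^{-3/2}(R_dv)_i\quad(i\le5),\qquad(B_dv)_6=P_dv-M^{-3/2}\sum_{i\le5}(R_dv)_i .$$

Let $K:\mathbb R^6\to\mathbb R^5$ subtract the mean of the six entries from each of the first five. Then

$$(B_dv_k)_i=d_k^2-(d_k-d)^2+O(M^{-1/2}),\tag{7}$$

$$\sum_{i=1}^6(B_{d_k}v_k)_i=6\big(x_k^2-M^{-2}x_{k+1}^2\big),\tag{8}$$

$$KB_{d_k}v_k=M^{-3/2}v_{k+1}.\tag{9}$$

*Step 2: A scalar sequence.* Put $n_k=13+7k$. Define $w_n=0$ for $n<0$, $w_0=1$, $w_1=\dots=w_{12}=\eta$, and

$$w_{n_k}=0,\qquad w_{n_k+i}=\eta M^{-2k}(B_{d_k}v_k)_i\qquad(k\ge0,\ 1\le i\le6).$$

By (7), the entries of $B_{d_k}v_k$ lie in $[1,C]$. Hence $w_n>0$ for all $n\ge0$ other than the $n_k$, and

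$$w_{n'}\le Cw_n\quad\text{whenever } n'\ge n\text{ and }w_n>0 .\tag{10}$$

By (8) and the boundedness of $x_k$, the sum of the sequence telescopes:

$$\sum_{n\ge0}w_n=1+12\eta+6\eta x_0^2 .\tag{11}$$

*Step 3: The sequence as a maximum of linear forms.* Call *form* a polynomial $\lambda(t)=\sum_{j=1}^m\lambda_jt^j$ such that

$$1\le m\le21,\qquad\lambda_m=-3^{-m},\qquad\sum_{j<m}3^j|\lambda_j|\le\tfrac14 .\tag{12}$$

Its *value* at time $n$ is $\lambda[n]=\sum_j\lambda_jw_{n-j}$. We use finitely many forms, whose coefficients are read off from the following expressions:

$$\begin{aligned}
\lambda^{0}[n]&=-3^{-7}w_{n-7},\\
\lambda^{i}[n]&=w_i\,w_{n-i}-3^{-i-3}w_{n-i-1}-3^{-i-2}w_{n-i-2}&&(1\le i\le19),\\
\lambda^{d,i}[n]&=M^{-1/2}\big(B_dK(w_{n-i-6},\dots,w_{n-i-1})^T\big)_i-3^{-i-7}w_{n-i-7}&&(d\text{ a digit},\ 1\le i\le6).
\end{aligned}$$

In the second line, $w_i$ is a constant coefficient. All coefficients are rational and can be computed. Apart from the displayed powers of 3, they are $O(\eta)$, so (12) holds for large $M$.

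Say that a form is *penalised* at time $n$ if $\lambda[n]\le-C^{-1}w_{n'}$ for some $n'<n$ with $w_{n'}>0$. For large $M$, this happens as soon as a term carrying a displayed power of 3 is non-zero. Indeed, such terms are never positive, and the other terms involve later entries of $w$ with coefficients $O(\eta)$, so (10) applies.

We now list all values at times $n\ge1$.

- The form $\lambda^0$ has value 0 if $n<7$, or if $n=n_k$ with $k\ge1$. Otherwise it is penalised.
- The form $\lambda^i$ has value 0 if $n<i$, and value $w_i$ if $n=i$. If $n>i$, then one of $w_{n-i-1}$, $w_{n-i-2}$ is positive, so it is penalised.
- For $\lambda^{d,i}$ there are three cases. If $n<i+7$, then $n\le12$ and the value is $O(M^{-1/2})<\eta=w_n$. If $n=n_k+i$ with $k\ge1$, then (9) gives the value $\eta M^{-2k}(B_dv_k)_i$. This equals $w_n$ for $d=d_k$, and by (7) it is at most $w_n-\frac12\eta M^{-2k}$ for $d\ne d_k$. At all other times $w_{n-i-7}>0$, so the form is penalised.

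It follows that

$$w_n=\max_\lambda\lambda[n],\qquad n\ge1.\tag{13}$$

Moreover, let $k\ge1$. The only maximiser at time $n_k$ is $\lambda^0$, and the only maximiser at time $n_k+i$, $1\le i\le6$, is $\lambda^{d_k,i}$. At these seven times, every other form falls short by at least $C^{-1}\eta M^{-2k}$.

*Step 4: From forms to dice.* Let $Q(t)=\sum_{j=0}^{20}(t/3)^j$. For a form $\lambda$ of degree $m$, write $1-\lambda(t)=\sum_iA_it^i$ and $Q(t)(1-\lambda(t))=\sum_j\beta_jt^j$. Then

$$3^j\beta_j=\sum_{i=j-20}^j3^iA_i .$$

By (12), the terms $i=0$ and $i=m$ equal 1, and the others have total absolute value at most $1/4$. For $0\le j\le m+20$, the range of summation contains $0$ or $m$, because $m\le21$. Hence $3^j\beta_j\in[\frac34,\frac94]$ for these $j$, and $\beta_j=0$ for larger $j$. Therefore

$$1=\beta_0>\beta_1\ge\beta_2\ge\dots\ge\beta_{42}=0.$$

So $c_j^\lambda=\beta_{j-1}-\beta_j$, $1\le j\le42$, is a rational die, and

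$$1-\sum_jc_j^\lambda t^j=(1-t)Q(t)(1-\lambda(t)).\tag{14}$$

These are the dice of our model, labelled by the forms.

Let $W(t)=\sum_nw_nt^n$ and $\sum_nU_nt^n=W(t)/((1-t)Q(t))$. Then $U_0=1$, and (14) gives

$$U_n-\sum_jc^\lambda_jU_{n-j}=w_n-\lambda[n].\tag{15}$$

By (13), $U_n$ solves the first recursion in (3), so $U_n=u_n$. Letting $t\uparrow1$, Abel's theorem and (11) give

$$\theta=\frac{1+12\eta+6\eta x_0^2}{Q(1)} .$$

This is a rational number that we can compute. We set $\omega=\log2/(r\theta)$, so that $\alpha=2r$.

*Step 5: The probabilities.* Give probability $\kappa_dM^{-2/7}$ to $\lambda^{d,1}$. Give probability $M^{-2/7}$ to $\lambda^0$ and to each $\lambda^{d,i}$ with $i\ge2$. For large $M$ these sum to less than 1, and we share the rest equally among $\lambda^1,\dots,\lambda^{19}$. The model is now complete and rational. From here on, constants may depend on $M$.

Let $\nu$ be the first time $n\ge1$ at which the random label $a_n$ is not a maximiser in (13). Then $\mathbb P(\nu\ge n_1)>0$, and Step 3 gives

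$$\mathbb P(\nu\ge n_{k+1}\mid\nu\ge n_k)=\kappa_{d_k}M^{-2}\le\tfrac12,\qquad k\ge1 .$$

So $\nu<\infty$ a.s., and the events $E_k=\{n_k\le\nu<n_{k+1}\}$ satisfy

$$\mathbb P(E_k)\asymp M^{-2k}\,\Pi_k,\qquad k\ge1.\tag{16}$$

*Step 6: The cost of the first wrong die.* We claim that

$$\theta-H\asymp M^{-2\nu/7}.\tag{17}$$

By (15), $h_n=u_n$ for $n<\nu$, and $u_\nu-h_\nu$ is the shortfall of the form $a_\nu$. By Step 3, this is at least $C^{-1}M^{-2\nu/7}$; for $\nu<n_1$ there are only finitely many cases. Lemma 9(a), applied to $u-h$, gives the lower bound in (17).

For the upper bound, define $\sum_n\tilde w_nt^n=(1-t)Q(t)\sum_nh_nt^n$. Then $\tilde w_n=w_n$ for $n<\nu$. By (14), $\tilde w_n=\sum_j\lambda_j\tilde w_{n-j}$ for every $n\ge1$, where $\lambda$ is the form $a_n$.

By (12), every form has $\sum_j|\lambda_j|\le1/2$. So in both sequences $w$ and $\tilde w$, each term of index $n\ge1$ is in absolute value at most half the largest of the 21 preceding ones. By Abel's theorem again,

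$$Q(1)(\theta-H)=\sum_{n\ge\nu}(w_n-\tilde w_n)\le42\max_{1\le j\le21}w_{\nu-j}\le CM^{-2\nu/7}.$$

This proves (17).

By (16) and (17), $\mathbb E[(\theta-H)^{-1}]$ is finite if and only if $\sum_k\Pi_k$ is. By Lemma 12, this is equivalent to $\sum_s2^{-\chi_s}<\infty$. Theorem 3 concludes the proof. $\square$

It remains to choose suitable machines.

**Lemma 13.** *Suppose that a given program computes integers $f(t)\in[0,t]$, $t\ge1$, in time polynomial in $t$. Then one can construct a Turing machine such that $\sum_s2^{-\chi_s}<\infty$ if and only if $\sum_t2^{-f(t)}<\infty$. Moreover, for each $t$ there is $s\ge t$ with $\chi_s=f(t)$.*

**Proof.** Stage $t$ starts with $t$ written in unary from cell $t+1$ on. Staying to the right of cell $t$, the machine computes $t+1-f(t)$ in unary. Using this count, it marks the cells $t,t-1,\dots,f(t)$, one per round trip from its work area. It erases the marks on the way back from the last trip, and then prepares stage $t+1$.

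The trip to cell $j$ visits each of the cells $j,\dots,t$ at most twice. So the visits to cells $0,\dots,t$ during stage $t$ contribute between $2^{-f(t)}$ and $8\cdot2^{-f(t)}$ to $\sum_s2^{-\chi_s}$. The other steps of the stage are polynomially many and contribute at most $2^{-t}$ each. Finally, the visit to $f(t)$ comes after a visit to cell $t+1$, hence at a time $s\ge t$. $\square$

Below, $L_t^{(J)}$ and $X_t^{(J)}$ denote the variables obtained by stopping the series (4), shifted to time $t$, at $n=J$. Then $|X_t^{(J)}|\uparrow|X_t|$, and $\mathbb P(X_t^{(J)}\ne X_t)\le\varphi_J$.

**Proof of Corollary 5.** By Theorem 3, $(F_r)$ holds if and only if there is an integer $b$ such that $\mathbb E\exp(rL_0^{(J)})\le b$ for all $J$. Each of these expectations is an explicit algebraic number, so the property is $\Sigma_2^0$.

It is a $\Sigma_2^0$-complete problem to decide whether a given program prints only finitely often [20, Chapter IV]. Put $f(t)=0$ if the program prints at its $t$-th step, and $f(t)=t$ otherwise. Lemma 13 and Theorem 4 yield a model that satisfies $(F_r)$ exactly when the program prints finitely often. $\square$

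**Proof of Theorem 6.** Take a machine that lists the halting set in unary, without repetition. Put $f(t)=e$ if it finishes printing $e$ at step $t$, so that $e\le t$, and $f(t)=t$ otherwise. Then $\sum_t2^{-f(t)}<\infty$, so the model given by Lemma 13 and Theorem 4 satisfies $(F_r)$. Write $Z_t=|X_t|^r$ and $m=m(X,r)$.

*Step 1: $\mathbb EZ_0^2$ is not upper semicomputable.* As $r\omega\theta=\log2$, (6) gives $e^{rL_0}\ge C^{-1}2^{\tau H/\theta}$. Let $k\ge n\ge1$. Restrict to the event $E_k$ and to $M^{2k}\le\tau\le2M^{2k}$. By (17) and (16),

$$\mathbb E[Z_0^2;\tau>n]\ge C^{-1}\,\mathbb E\Big[\mathbf 1_{E_k}\sum_{j=M^{2k}}^{2M^{2k}}2^{-j(\theta-H)/\theta}\Big]\ge C^{-1}M^{2k}\,\mathbb P(E_k)\ge C^{-1}\Pi_k .$$

By Lemmas 12 and 13, there is therefore an integer $C_0$ such that

$$\mathbb E[Z_0^2;\tau>n]\ge C_0^{-1}2^{-f(t)}\qquad\text{for all }t\ge n\ge1.\tag{18}$$

By truncation, $\mathbb E[Z_0^2;\tau\le n]$ is lower semicomputable, uniformly in $n$. If $\mathbb EZ_0^2$ were upper semicomputable, so would be the left side of (18), which tends to 0. Given $e$, we could then find $n$ for which it is below $C_0^{-1}2^{-e}$. By (18), $e$ would belong to the halting set if and only if it is printed before step $n$. This would decide the halting problem.

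*Step 2: The variance.* Fix an integer $b\ge\|Z_0\|_2$. Expectations of products of the $|X_t^{(J)}|^r$ are finite sums of Gaussian integrals over boxes with computable corners, so they can be computed. By the Cauchy–Schwarz inequality, $0\le m-\mathbb E|X_0^{(J)}|^r\le b\,\varphi_J^{1/2}$, so $m$ is computable. By monotone convergence, $\mathbb E[Z_0Z_i]$ is lower semicomputable, uniformly in $i$.

By (5), $|\mathbb E[Z_0Z_i]-m^2|\le2b^2\varphi_i^{1/2}$. Hence

$$\Gamma_{22}^{(r)}-\mathbb EZ_0^2=-m^2+2\sum_{i\ge1}\big(\mathbb E[Z_0Z_i]-m^2\big)$$

is lower semicomputable. If $\Gamma_{22}^{(r)}$ were computable, $\mathbb EZ_0^2$ would be upper semicomputable, contrary to Step 1. This proves (i). In particular, $\Gamma^{(r)}_{22}>0$.

*Step 3: The rate.* Let $\psi(x)=e^{-x^2/2}$ and $\psi_n=\mathbb E\,\psi\big(\sqrt n(\hat m(X,n,r)-m)\big)$. Replacing $X$ by $X^{(J)}$ changes $\psi_n$ by at most $n\varphi_J$. The result is a finite sum of Gaussian integrals of bounded computable functions over boxes with computable corners. So $\psi_n$ is computable, uniformly in $n$.

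Suppose that (ii) fails for some sequence $\delta_n$. Since $\psi$ has total variation 2, there is then an integer $C$ such that

$$\big|\psi_n-(1+\Gamma_{22}^{(r)})^{-1/2}\big|\le C\delta_n\qquad\text{for all }n .$$

By searching for $n$ with $\delta_n$ small, we could compute $\Gamma_{22}^{(r)}$ to any precision. This contradicts (i). $\square$
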